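\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ones}{\mathsf e}

\begin{document}

\title[A short convergence proof for WeightedPINNs]{A Short Convergence Proof
for WeightedPINN Control of Nonlinear Partial Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kurbanov, Phung and Tran introduced WeightedPINN, a min--max neural network
method for computing controls of semilinear heat and wave equations. Their main
theorem states that the worst-case loss is arbitrarily small for suitable state
and control networks of every sufficiently large size. Its proof rests on a
super-convergence theorem for deep networks in Sobolev norms.

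We give a short proof that quotes no theorem about neural networks. One
pointwise inequality eliminates the adaptive weights, and two difference
quotients of the activation function produce all polynomials. The argument
covers internal and bilinear controls for both equations, under weaker
hypotheses on the activation, the penalty parameter and the bilinear control.
\end{abstract}

\maketitle

\section{Introduction}

Knowing that a nonlinear partial differential equation is controllable does not
by itself provide a way to compute a control. Least-squares methods address this
problem by minimizing the residual of the controlled equation
\cite{MunchTrelat}. Physics-informed neural networks (PINNs) \cite{Raissi} carry
out such a minimization over neural networks, and were applied to
controllability in \cite{GarciaCervera}.

In the WeightedPINN method of Kurbanov, Phung and Tran \cite{KPT}, every term of
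the residual has its own weight. The weights are chosen to maximize the loss,
and pay a quadratic penalty for differing from $1$. The main convergence result,
\cite[Theorem~3.1]{KPT}, concerns the semilinear heat equation in $d$ space
dimensions with internal control. It states that, for every $\delta>0$ and all
sufficiently large $\mathcal W,\mathcal L$ with
$\log_2\mathcal W\le\mathcal L$, there are state and control networks of width
$C_1\mathcal W\log\mathcal W$ and depth $C_2\mathcal L\log\mathcal L$ whose
worst-case loss is at most
\begin{equation}\label{eq:KPT}
C_3\bigl((\mathcal W\mathcal L)^{-1/(d+1)}+\delta\bigr)^2 ,
\end{equation}
where $C_1,C_2,C_3$ do not depend on $\mathcal W,\mathcal L,\delta$. Theorems
3.2, 3.5 and 3.6 of \cite{KPT} are the versions for the wave equation and for
bilinear controls. This note gives an elementary proof of all four statements.

\subsection{Positioning with respect to earlier proofs}

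Three lines of work are relevant.

\smallskip
\noindent\emph{(A) The original argument.}
In \cite{KPT}, the exact state and control are mollified, and higher derivatives
of the mollifications are bounded in terms of the mollification radius. The
super-convergence theorem of Yang and He \cite{YangHe} is then applied, and the
network size is balanced against the radius. That theorem is a substantial
result, based on network partitions of unity, local polynomial approximation and
bit extraction. We know of no other proof of \eqref{eq:KPT}. From \cite{KPT} we
keep the ideas of absorbing the weights into the penalty and of treating the
boundary terms by traces.

\smallskip
\noindent\emph{(B) Small residuals from density.}
Sirignano and Spiliopoulos \cite[Theorem~7.1]{DGM} deduced the existence of
networks with small residual from Hornik's density theorem \cite{Hornik}. Our
proof has the same outline. Their loss has no adaptive weights, and their
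networks are shallow with bounded activation, whereas \cite{KPT} prescribes the
depth and allows activations such as $\mathrm{ReLU}^3$.

\smallskip
\noindent\emph{(C) Polynomials from difference quotients.}
Extracting monomials from an activation by difference quotients is a classical
device \cite{Leshno}. The two quotients used below appear in Kidger and Lyons
\cite{KidgerLyons}, for the uniform norm. Versions with derivatives are found in
Park and Wojtowytsch \cite{ParkWojtowytsch} and among the preliminary lemmas of
\cite{YangHe}. Step~2 of our proof is a self-contained form of this known
argument.

\subsection{Structural features of the proof}

The simplification comes from two observations.

\smallskip
\noindent\emph{(i) No approximation rate is needed.}
The size threshold in \eqref{eq:KPT} is chosen after $\delta$. It is therefore
enough to bound the loss by $\delta^2$ for all large architectures. For this,
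one fixed pair of polynomials can serve as the target for every architecture.

\smallskip
\noindent\emph{(ii) The penalty dominates the weighted residual of the exact
solution.}
This follows from the Cauchy--Schwarz inequality. Replacing the penalty by that
residual leaves a difference of two squares, which is small uniformly in the
weights. The same inequality handles the equation, the initial data and the
terminal data.

\smallskip
The only results we quote are the trace theorem and the density of polynomials
in Sobolev spaces. Section~\ref{sec:setting} describes the losses, and
Section~\ref{sec:theory} contains the theorems and their proofs. The separate
stability estimates for linear equations, \cite[Theorems~3.3 and~3.4]{KPT}, are
neither used nor treated here.

\section{Control problems and WeightedPINN losses}\label{sec:setting}

A network of depth $\ell$ with activation $\sigma$ is a function
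$A_\ell\circ\sigma\circ A_{\ell-1}\circ\dots\circ\sigma\circ A_0$ from
$\R^{d+1}$ to $\R$, where the maps $A_i$ are affine and $\sigma$ acts on each
coordinate. Its width is the size of its largest hidden layer.

Fix a smooth bounded domain $\Omega\subset\R^d$, an open set
$\omega\subset\Omega$, a time $T>0$, a globally Lipschitz function
$v:\R\to\R$, and constants $\lambda,\rho>0$. Put
\[
Q_T=(0,T)\times\Omega,\qquad q_T=(0,T)\times\omega,\qquad
\Sigma_T=(0,T)\times\partial\Omega,\qquad
\Gamma=\Sigma_T\cup(\{0,T\}\times\Omega).
\]
We write $|Q_T|$ for the volume of $Q_T$ and $|\Gamma|$ for the surface measure
of $\Gamma$. For $S=\Sigma_T$ or $S=\partial Q_T$,
\[
\|g\|_{H^{1/2}(S)}^2=\|g\|_{L^2(S)}^2
+\int_S\int_S\frac{|g(y)-g(y')|^2}{|y-y'|^{d+1}}\,dS_y\,dS_{y'} .
\]
Let $\ones=(1,\dots,1)$. For $\R^n$-valued functions $b,\phi$ on a set $S$ and
for $r>0$, define the penalized residual
\[
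P_S^r(b,\phi)=\int_S\bigl[(\phi\cdot b)^2-r\,|\phi-\ones|^2\bigr].
\]

\subsection{Internal control problems}

\emph{Heat equation.} An exact pair $(u,f)$ satisfies
\begin{equation}\label{eq:heat}
\partial_tu-\Delta u+v(u)=f\mathbf 1_\omega\ \text{ in }Q_T,\qquad
u=0\ \text{ on }\Sigma_T,\qquad u(0)=u_0,\quad u(T)=z_0 .
\end{equation}
For a trial state $U$ and a trial control $F$, collect the terms of the equation
and of the endpoint conditions into the vectors
\begin{gather*}
b_Q(U,F)=\bigl(\partial_tU,\,-\partial_{x_1x_1}U,\dots,-\partial_{x_dx_d}U,\,
v(U),\,-F\mathbf 1_\omega\bigr)\in\R^{d+3},\\
b_0(U)=(U(0),-u_0),\qquad b_T(U)=(U(T),-z_0).
\end{gather*}
For an exact pair, the entries of each vector sum to zero. The weights
$\Phi=(\phi_Q,\phi_0,\phi_T,\chi)$ are functions on $\overline{Q_T}$ with values
in $\R^{d+3}$, $\R^2$, $\R^2$ and $\R$. In this notation, the loss
\cite[(2.5)]{KPT} is
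\begin{equation}\label{eq:loss}
\begin{split}
J(U,F;\Phi)={}&\frac1{|Q_T|}P_{Q_T}^{\rho}\bigl(b_Q(U,F),\phi_Q\bigr)
+\frac{\lambda}{|\Gamma|}\sum_{\tau\in\{0,T\}}
P_\Omega^{\rho/\lambda}\bigl(b_\tau(U),\phi_\tau(\tau,\cdot)\bigr)\\
&+\frac1{|\Gamma|}\Bigl(\lambda\|\chi U\|_{H^{1/2}(\Sigma_T)}^2
-\rho\|\chi-1\|_{L^2(\Sigma_T)}^2\Bigr).
\end{split}
\end{equation}

\emph{Wave equation.} Replace $\partial_t$ by $\partial_{tt}$ in
\eqref{eq:heat} and in $b_Q$, and prescribe also $\partial_tu(0)=u_1$ and
$\partial_tu(T)=z_1$. The loss \cite[(2.9)]{KPT} then differs from
\eqref{eq:loss} in two further ways.
\begin{itemize}
\item There is an endpoint term, with its own pair of weights, for each vector
\[
b_{\tau,D}(U)=\bigl(DU(\tau),-Du(\tau)\bigr),\qquad \tau\in\{0,T\},\quad
D\in\mathcal D:=\{\mathrm{Id},\partial_t,\partial_{x_1},\dots,\partial_{x_d}\}.
\]
The functions $Du(\tau)$ are determined by $u_0,u_1,z_0,z_1$.
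\item The lateral term $\|\chi U\|^2_{H^{1/2}(\Sigma_T)}$ becomes
$\|\chi U\|^2_{L^2(\Sigma_T)}+\sum_X\|\chi_X\,XU\|^2_{H^{1/2}(\Sigma_T)}$, and
each new weight $\chi_X$ is penalized in the same way as $\chi$. Here $X$ runs
over $\partial_t$ and finitely many tangential derivatives, regarded as smooth
vector fields on $\overline\Omega$ that are tangent to $\partial\Omega$.
\end{itemize}

\begin{Remark}
The abbreviated wave residuals in \cite{KPT} are displayed with all the
derivatives $\partial_{x_i}$ on $\Sigma_T$. The min--max formulations and the
proofs in that paper use tangential derivatives, and we follow these. The normal
derivative of an exact state need not vanish.
\end{Remark}

\subsection{Bilinear control problems}

For either equation, replace the right-hand side $f\mathbf 1_\omega$ by $fu$,
and the last entry of $b_Q(U,F)$ by $-FU$. The rest of the loss is unchanged.

\section{Theoretical error estimate}\label{sec:theory}

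\subsection{Internal control problems}

We make two assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} On some open interval, $\sigma$ is of class $C^2$ and is not
affine.
\item\label{A2} There is $M>0$ such that every scalar component $\phi$ of every
admissible $\Phi$ belongs to $W^{1,\infty}(Q_T)$ and satisfies
$|\phi|+|\partial_t\phi|+\sum_i|\partial_{x_i}\phi|\le M$.
\end{enumerate}
Suprema over $\Phi$ are taken over the admissible weights.

We use two classical facts about the bounded Lipschitz domain $Q_T$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} The trace map $H^1(Q_T)\to H^{1/2}(\partial Q_T)$ is bounded
\cite[Theorem~3.37]{McLean}.
\item\label{F2} Polynomials are dense in $H^2(Q_T)$ and in $L^2(Q_T)$.
\end{enumerate}
For \ref{F2}, recall that restrictions of functions in $C_c^\infty(\R^{d+1})$
are dense \cite[Theorem~3.22]{AdamsFournier}. Convolving such a function with a
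narrow Gaussian, and truncating the Taylor series of the resulting entire
function, approximates it in $C^2(\overline{Q_T})$.

\begin{Theorem}\label{thm:heat}
Assume \ref{A1} and \ref{A2}. Let
$(u,f)\in W^{2,\infty}(Q_T)\times L^\infty(q_T)$ satisfy \eqref{eq:heat}, and
suppose that
\begin{equation}\label{eq:rho}
|b_Q(u,f)|^2\le\rho\ \text{ a.e. in }Q_T,\qquad
2\lambda\max\bigl\{\|u_0\|_{L^\infty}^2,\|z_0\|_{L^\infty}^2\bigr\}\le\rho .
\end{equation}
Then for every $\delta>0$ there is $N$ with the following property. For all
integers $w,\ell\ge N$, there are networks $U,F$ of width $w$ and depth $\ell$,
of class $C^2$ on $\overline{Q_T}$, such that
\begin{equation}\label{eq:main}
\sup_\Phi J(U,F;\Phi)\le\delta^2 .
\end{equation}
\end{Theorem}

\begin{Remark}\label{rmk:full}
This contains \cite[Theorem~3.1]{KPT}. Each activation allowed there, including
$\mathrm{ReLU}^{m+1}$ with $m\ge2$, is smooth near a point where
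$\sigma''\ne0$, and so satisfies \ref{A1}. The assumption on the weights there
is \ref{A2}. The condition on $\rho$ there is
\[
\rho\ge\max\bigl\{3\lambda\|u_0\|^2_{L^\infty},\,3\lambda\|z_0\|^2_{L^\infty},\,
(d+4)\|u\|^2_{W^{2,\infty}},\,(d+4)\|v(u)\|^2_{L^\infty},\,
(d+4)\|f\|^2_{L^\infty}\bigr\},
\]
which implies \eqref{eq:rho} because $b_Q$ has $d+3$ entries. Taking
$w=\lfloor\mathcal W\log\mathcal W\rfloor$ and
$\ell=\lfloor\mathcal L\log\mathcal L\rfloor$ in \eqref{eq:main} gives
\eqref{eq:KPT} with $C_1=C_2=C_3=1$. The restriction
$\log_2\mathcal W\le\mathcal L$ and the decay conditions imposed on $\sigma$ in
\cite{KPT} are not needed.
\end{Remark}

\begin{Remark}
We do not estimate $N$ in terms of $\delta$. The threshold in \cite{KPT} is also
unquantified: a mollification radius $\varepsilon=\varepsilon(\delta)$ is
obtained there from qualitative convergence, and the size is then required to
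satisfy $(\mathcal W\mathcal L)^{1/(d+1)}\ge\varepsilon^{-(d+3)/2}$. Neither
theorem bounds the parameters of the state and control networks.
\end{Remark}

\begin{proof}[Proof of Theorem~\ref{thm:heat}]
Let $K$ be a closed cube containing $\overline{Q_T}$. For $U,F\in C^2(K)$, put
\[
E=E(U,F)=\|U-u\|_{H^2(Q_T)}+\|F-f\|_{L^2(q_T)} .
\]
Constants $C$ do not depend on $U$, $F$ or $\Phi$.

\smallskip
\noindent\emph{Step 1: Eliminating the weights.}
Let $a,b,\phi\in\R^n$ satisfy $\ones\cdot a=0$, $|a|^2\le r$ and
$|\phi_j|\le M$ for all $j$. Then
$(\phi\cdot a)^2=((\phi-\ones)\cdot a)^2\le r|\phi-\ones|^2$, and hence
\begin{equation}\label{eq:key}
(\phi\cdot b)^2-r|\phi-\ones|^2\le(\phi\cdot b)^2-(\phi\cdot a)^2
\le nM^2\,|b-a|\,|b+a| .
\end{equation}
Apply this pointwise with
\[
(a,b,r)=\bigl(b_Q(u,f),\,b_Q(U,F),\,\rho\bigr)\quad\text{and}\quad
(a,b,r)=\bigl(b_\tau(u),\,b_\tau(U),\,\rho/\lambda\bigr).
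\]
The conditions on $a$ hold by \eqref{eq:heat} and \eqref{eq:rho}. In the first
case $\|b-a\|_{L^2}\le CE$ because $v$ is Lipschitz, and in the second case the
same bound follows from \ref{F1}. Thus $\|b+a\|_{L^2}\le C(1+E)$. Integrating
\eqref{eq:key}, we find that each term $P$ in \eqref{eq:loss} is at most
$CE(1+E)$.

Since $u$ vanishes on $\Sigma_T$, \ref{F1} and \ref{A2} give
\begin{equation}\label{eq:lateral}
\|\chi U\|_{H^{1/2}(\Sigma_T)}\le C\|\chi(U-u)\|_{H^1(Q_T)}\le CE .
\end{equation}
The remaining term of \eqref{eq:loss} is nonpositive. Therefore
\begin{equation}\label{eq:bound}
\sup_\Phi J(U,F;\Phi)\le CE(1+E).
\end{equation}

\smallskip
\noindent\emph{Step 2: Producing polynomials.}
For $w\ge2$ and $\ell\ge0$, consider the networks with $\ell$ hidden layers of
$w$ neurons each that are $C^2$ on $K$. For $\ell=0$ these are the affine
functions. Let $\mathcal A_{w,\ell}$ be their closure in $C^2(K)$. We claim that,
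for $g,\tilde g\in\mathcal A_{w,\ell}$ and $\alpha,\beta\in\R$,
\begin{equation}\label{eq:rules}
g\in\mathcal A_{w+1,\ell},\qquad
\alpha g+\beta\tilde g\in\mathcal A_{2w,\ell},\qquad
g,\,g^2\in\mathcal A_{w,\ell+1}.
\end{equation}
By continuity of these operations on $C^2(K)$, we may assume that $g$ and
$\tilde g$ are networks. The first two assertions follow by adding unused
neurons and by placing two networks side by side.

For the third, \ref{A1} provides an interval on which $\sigma''\ne0$. There
$\sigma'$ is strictly monotone, so the interval has an interior point $c$ with
$\sigma'(c)\sigma''(c)\ne0$. Define
\[
I_h(s)=\frac{\sigma(c+hs)-\sigma(c)}{h\,\sigma'(c)},\qquad
S_h(s)=\frac{\sigma(c+hs)-2\sigma(c)+\sigma(c-hs)}{h^2\sigma''(c)} .
\]
On any bounded interval, these functions are $C^2$ for small $h>0$. They satisfy
$I_h(0)=S_h(0)=S_h'(0)=0$ and $I_h'(0)=1$, and, uniformly on that interval as
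$h\to0$,
\[
I_h''(s)=\frac{h\,\sigma''(c+hs)}{\sigma'(c)}\to0,\qquad
S_h''(s)=\frac{\sigma''(c+hs)+\sigma''(c-hs)}{\sigma''(c)}\to2 .
\]
So $I_h(s)\to s$ and $S_h(s)\to s^2$ in $C^2$ on bounded intervals. By the chain
rule, $I_h\circ g\to g$ and $S_h\circ g\to g^2$ in $C^2(K)$. Each composition is
obtained from $g$ by appending one hidden layer with at most two active neurons.
This proves \eqref{eq:rules}.

By \eqref{eq:rules}, the sets $\mathcal A_{w,\ell}$ increase in both indices,
and their union is a vector space closed under squaring. Since
$4g\tilde g=(g+\tilde g)^2-(g-\tilde g)^2$, the union is an algebra. It contains
the affine functions, and hence all polynomials.

\smallskip
\noindent\emph{Step 3: Conclusion.}
By \ref{F2}, there are polynomials $p,q$ for which the right-hand side of
\eqref{eq:bound}, evaluated at $(p,q)$, is less than $\delta^2$. As $E$ is
continuous on $C^2(K)\times C^2(K)$, this remains true in a neighborhood of
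$(p,q)$. By Step~2, there is $N$ such that $p,q\in\mathcal A_{w,\ell}$ for all
$w,\ell\ge N$. For all such $w,\ell$, the neighborhood therefore contains a pair
of networks of width $w$ and depth $\ell$, and this pair satisfies
\eqref{eq:main}.
\end{proof}

The wave equation requires only a check of its additional boundary terms.

\begin{Theorem}\label{thm:wave}
Assume \ref{A1} and \ref{A2}. Let
$(u,f)\in W^{2,\infty}(Q_T)\times L^\infty(q_T)$ be an exact pair for the wave
equation with internal control, and suppose that
\begin{equation}\label{eq:rhowave}
|b_Q(u,f)|^2\le\rho\ \text{ a.e. in }Q_T,\qquad
2\lambda\max_{\tau\in\{0,T\},\,D\in\mathcal D}
\|Du(\tau)\|_{L^\infty(\Omega)}^2\le\rho .
\end{equation}
Then the conclusion of Theorem~\ref{thm:heat} holds for the wave loss.
\end{Theorem}

\begin{proof}
The interior term is treated as before, since the $H^2(Q_T)$ norm controls
$\partial_{tt}$. For $D\in\mathcal D$ we have $\|D(U-u)\|_{H^1(Q_T)}\le CE$.
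Hence \ref{F1} gives $\|b_{\tau,D}(U)-b_{\tau,D}(u)\|_{L^2(\Omega)}\le CE$, and
\eqref{eq:key} bounds each endpoint term by $CE(1+E)$.

The state $u$ is $C^1$ on $\overline{Q_T}$ and vanishes on $\Sigma_T$. Each
field $X$ is tangent to $\Sigma_T$, so $Xu=0$ there, and
\[
\|\chi_X\,XU\|_{H^{1/2}(\Sigma_T)}\le C\|\chi_X\,X(U-u)\|_{H^1(Q_T)}\le CE .
\]
The term $\|\chi U\|_{L^2(\Sigma_T)}$ is covered by \eqref{eq:lateral}, and the
lateral penalties are nonpositive. Thus \eqref{eq:bound} holds, and Steps~2
and~3 apply unchanged.
\end{proof}

\subsection{Bilinear control problems}

The product of the state and the control affects only the order in which the two
polynomials are chosen.

\begin{Theorem}\label{thm:bilinear}
Assume \ref{A1} and \ref{A2}. Let
$(u,f)\in W^{2,\infty}(Q_T)\times L^\infty(Q_T)$ be an exact pair for the heat
or wave equation with bilinear control. Suppose that \eqref{eq:rho} or
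\eqref{eq:rhowave}, respectively, holds with the bilinear vector $b_Q$. Then the
conclusion of Theorem~\ref{thm:heat} holds for the corresponding bilinear loss.
\end{Theorem}

\begin{proof}
Redefine $E(U,F)=\|U-u\|_{H^2(Q_T)}+\|FU-fu\|_{L^2(Q_T)}$. This function is
continuous on $C^2(K)\times C^2(K)$, and the proof of \eqref{eq:bound} is
unchanged for both equations. For polynomials $p,q$,
\[
E(p,q)\le\|u\|_{L^\infty(Q_T)}\|q-f\|_{L^2(Q_T)}
+\bigl(1+\|q\|_{L^\infty(Q_T)}\bigr)\|p-u\|_{H^2(Q_T)} .
\]
By \ref{F2}, we make this arbitrarily small by choosing first $q$ and then $p$.
Step~3 completes the proof.
\end{proof}

\begin{Remark}
As in Remark~\ref{rmk:full}, the conditions on $\rho$ in
\cite[Theorems~3.2, 3.5 and~3.6]{KPT} imply ours: they bound the square of each
entry of $b_Q(u,f)$ by $\rho/(d+4)$, and the square of each endpoint datum by
$\rho/(3\lambda)$. Those three theorems therefore follow from
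Theorems~\ref{thm:wave} and~\ref{thm:bilinear}. In the bilinear case, the
hypothesis $f\in W^{1,\infty}(Q_T)$ of \cite{KPT} is relaxed to
$f\in L^\infty(Q_T)$.
\end{Remark}

\end{document}
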